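\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}
\usepackage{amsthm}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Optimality Proof for Active Anomaly Detection with Switching Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The search for one anomalous process among $M$, probed one at a time, is revisited under a Bayesian risk that charges for errors, observations and switchings. Qin, Chen, Feng, Zhao, Yang and Hu showed that their Deterministic Bounded Switching (DBS) policy is asymptotically optimal when the switching cost $s$ and the observation cost $c$ satisfy $s=o(-c\log c)$. We give a short, self-contained proof for the same policy, assuming only that the two Kullback--Leibler divergences are positive and finite. The evidence collected from each process stays above a straight line whose random intercept has finite mean. This one inequality bounds the observations and the switchings on each sample path, in both cases of the policy at once. The same bounds give order optimality when the two costs are comparable, and we determine exactly how large $s$ may be for order optimality to hold.
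\end{abstract}

\begin{IEEEkeywords}
Active hypothesis testing, anomaly detection, switching cost, maximal inequality.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{uppose} that exactly one of $M$ processes is anomalous, and that a decision maker must find it from noisy observations taken from one process at a time. An observation costs $c$, a move to another process costs $s$, and a wrong answer costs $1$. We ask which policies have the least expected total cost as $c\to0$.

The question belongs to Chernoff's sequential design of experiments \cite{Chernoff}, which adds a choice of experiment to Wald's sequential testing \cite{Wald}. General multihypothesis versions are treated in \cite{NJ,NAV}. For anomaly detection without switching cost, Cohen and Zhao \cite{CZ} found the optimal first-order risk and attained it with a deterministic policy that ranks the processes by their log-likelihood ratios. Tsopelakos and Fellouris \cite{TF} analyze ranking rules in more general settings.

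Vaidhiyan and Sundaresan \cite{VS} handled switching cost by slowing down Chernoff's randomized test. The Deterministic Bounded Switching (DBS) policy was introduced by Chen \emph{et al.} \cite{Chen} for $s=O(c)$. Its two selection rules are also suggested in a remark in \cite[Sec.~IV-A]{CZ}. The main theorem of Qin \emph{et al.} \cite[Theorem~1]{Qin} is that DBS is asymptotically optimal whenever $s=o(-c\log c)$. Its proof cuts the search into stages, studies three random times in each stage, and relies on estimates from \cite{CZ}. Lambez and Cohen \cite{LC} later obtained a bounded expected number of switchings with several simultaneous probes, using a different policy that alternates exploration and exploitation.

In this paper, we prove the theorem of Qin \emph{et al.} by a direct count. We write the two cases of DBS as one rule and bound the evidence from each process below by a line. Three deterministic inequalities then control all observations and all switchings. We also prove the matching lower bound, so no result of \cite{Qin} or \cite{CZ} is assumed.

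The tools are classical. The linear bound is the exponential bound for the maximum of a random walk \cite{Ville,Kingman}; see \cite{Howard} for the line-crossing viewpoint. The closest use of such a line that we know is by Xing and Fellouris \cite[Theorem~IV.2]{XF}, discussed in Sec.~\ref{sec:compare}. Charging the probes of a bad option to the worst shortfall of a good one is an idea from the analysis of bandit index policies \cite[Ch.~9]{LS}. Our lower bound is the standard change-of-measure argument \cite{Wald,KCG}, in the form due to Bretagnolle and Huber \cite{BH}. The contribution here is the reduction of the whole analysis of DBS to Lemma~\ref{lem:dbs}.

Sec.~\ref{sec:model} fixes the model and Sec.~\ref{sec:policy} recalls the policy. Sec.~\ref{sec:analysis} states the theorems and compares the proof with earlier ones, and Sec.~\ref{sec:conclusion} concludes. Complete proofs are in the Appendix.

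\section{System Model and Problem Formulation}
\label{sec:model}

\subsection{System Model}
The model is that of \cite{Qin}. Let $\mathcal M=\{1,\dots,M\}$ with $M\ge2$. Under hypothesis $H_m$, process $m$ has density $g$ and all others have density $f$. The prior probability of $H_m$ is $\pi_m>0$, and $\pi_*\triangleq\min_m\pi_m$. We write $P_m$ and $E_m$ for probability and expectation under $H_m$, and $E\triangleq\sum_m\pi_mE_m$. We assume only that the Kullback--Leibler divergences, which enter the definition of the policy, satisfy
\[
0<D(g\|f)<\infty,\qquad 0<D(f\|g)<\infty .
\]
In particular, the two distributions are distinct and mutually absolutely continuous.

As usual, we generate the data in advance: the $k$th probe of process $i$ returns $y_{i,k}$, and these variables are independent under each $P_m$. The index $n$ counts observations. A policy $\Gamma$ chooses the next process $\phi(n+1)$ from the first $n$ observations, stops after a number $\tau_c$ of observations that is a stopping time, and declares $\delta\in\mathcal M$ from what it has seen. It may use independent randomization. The number of switchings is
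\[
\tau_s\triangleq\#\{1\le n<\tau_c:\ \phi(n+1)\ne\phi(n)\},
\]
and the total time is $\tau=\tau_c+\tau_s$.

\subsection{Objective}
Put $\alpha_m\triangleq P_m(\delta\ne m)$ and $P_e\triangleq\sum_m\pi_m\alpha_m$. For $0<c<1$ and $s\ge0$, the Bayesian risk to be minimized is
\begin{equation}
\label{eq:risk}
R(\Gamma)\triangleq P_e+cE(\tau)+sE(\tau_s)=P_e+cE(\tau_c)+(c+s)E(\tau_s).
\end{equation}
Limits are taken as $c\to0$, with $s=s(c)$ and with $M$, $f$, $g$ and the prior fixed. We abbreviate $L\triangleq-\log c$.

\subsection{Statistics}
Let $N_i(n)$ be the number of probes of process $i$ among the first $n$. Its sum log-likelihood ratio is
\[
S_i(n)\triangleq\sum_{k=1}^{N_i(n)}\log\frac{g(y_{i,k})}{f(y_{i,k})}.
\]
Under $H_m$, define the \emph{evidence} for the true state of each process, and its drift, by
\[
X_m\triangleq S_m,\quad D_m\triangleq D(g\|f),\qquad\qquad X_i\triangleq-S_i,\quad D_i\triangleq D(f\|g)\quad(i\ne m).
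\]
Then $X_i(n)=\sum_{k=1}^{N_i(n)}Y_{i,k}$, where $Y_{i,1},Y_{i,2},\dots$ are i.i.d.\ and integrable, with
\begin{equation}
\label{eq:Y}
E_m(Y_{i,k})=D_i,\qquad E_m(e^{-Y_{i,k}})=1 .
\end{equation}

We use two textbook facts.

\emph{Ville's inequality} \cite{Ville}. If $\xi_1,\xi_2,\dots$ are i.i.d.\ and $e^{\xi_1}$ has mean at most $1$, then
\begin{equation}
\label{eq:ville}
P\Big(\sup_{k\ge0}\,(\xi_1+\dots+\xi_k)>z\Big)\le e^{-z}\qquad(z\ge0).
\end{equation}
This is the maximal inequality for the nonnegative supermartingale $e^{\xi_1+\dots+\xi_k}$.

\emph{Wald's identities} \cite{Wald,KCG}. Take a policy with $E(\tau_c)<\infty$ and indices $j\ne m$, and put $\Lambda\triangleq S_m(\tau_c)-S_j(\tau_c)$. For every event $A$ determined by the history at stopping,
\begin{align}
P_j(A)&=E_m(e^{-\Lambda}\mathbf 1_A),\label{eq:change}\\
E_m(\Lambda)&=D(g\|f)\,E_m(N_m(\tau_c))+D(f\|g)\,E_m(N_j(\tau_c)).\label{eq:wald}
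\end{align}
The first follows by comparing densities on each event $\{\tau_c=n\}$. The second holds because whether $y_{i,k}$ is observed is independent of its value.

\section{The DBS Policy}
\label{sec:policy}

\subsection{The DBS Policy}
Qin \emph{et al.} \cite{Qin} define the offset
\begin{equation}
\label{eq:offset}
\triangle(M)\triangleq\frac{s(M-2)(M+1)D(g\|f)D(f\|g)}{cL\,(M-1)}\ \ge0
\end{equation}
and distinguish two cases, each with its own rate $I^*(M)$.

\emph{Case I:} $D(g\|f)+\triangle(M)\ge D(f\|g)/(M-1)$. The policy probes a process with the largest current $S_i$. It stops as soon as some $S_i$ exceeds $L$ and declares that process. Here $I^*(M)\triangleq D(g\|f)$.

\emph{Case II:} $D(g\|f)+\triangle(M)<D(f\|g)/(M-1)$. Let $\mathcal B(n)\triangleq\{i:S_i(n)<-L\}$. The policy probes a process with the smallest current $S_i$ outside $\mathcal B(n)$. It stops as soon as $|\mathcal B(n)|=M-1$ and declares the remaining process. Here $I^*(M)\triangleq D(f\|g)/(M-1)$.

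Ties may be broken by any rule that does not look ahead.

\subsection{Explanation}
\label{sec:one}
The two cases are one rule up to a sign. Fix the true hypothesis $H_m$, and define the \emph{scores} $V_i$ and the set $\mathcal T$ by
\[
\text{Case I: }\ V_i\triangleq S_i,\ \ \mathcal T\triangleq\{m\};\qquad\qquad
\text{Case II: }\ V_i\triangleq-S_i,\ \ \mathcal T\triangleq\mathcal M\setminus\{m\}.
\]
Thus $\mathcal T$ consists of the processes whose scores drift upward. In both cases,
\begin{equation}
\label{eq:signs}
X_i=V_i\ \ (i\in\mathcal T),\qquad X_i=-V_i\ \ (i\notin\mathcal T),\qquad \sum_{i\in\mathcal T}\frac1{D_i}=\frac1{I^*(M)} .
\end{equation}
Call a process \emph{active} if its score is at most $L$, and \emph{retired} otherwise. The policy then reads:
\begin{center}
\emph{Probe an active process of largest score, until $|\mathcal T|$ processes have retired.}
\end{center}
The decision is correct if the processes that retire are those of $\mathcal T$.

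\subsection{Example}
Take Case II with $M=3$, $L=3$ and $H_3$ true, so that $\mathcal T=\{1,2\}$. The scores might evolve as follows, with the probed process shown above each arrow:
\[
(0,0,0)\xrightarrow{1}(-1,0,0)\xrightarrow{2}(-1,2,0)\xrightarrow{2}(-1,4,0)\xrightarrow{3}(-1,4,-2)\xrightarrow{1}(1,4,-2)\xrightarrow{1}(4,4,-2).
\]
The three switchings arrive at processes with scores $0$, $0$ and $-1$. We will see that a switching never arrives at a positive score. This is why the number of switchings can be bounded without reference to $L$.

\section{Performance Analysis and Comparison}
\label{sec:analysis}

\subsection{Performance Analysis}
The first theorem is the main result of \cite{Qin}, with the same hypothesis and conclusion.

\begin{theorem}[Asymptotic Optimality]
\label{thm:main}
If $s=o(-c\log c)$, then
\[
R(\mathrm{DBS})\sim\frac{-c\log c}{I^*(M)}\sim\inf_\Gamma R(\Gamma)\qquad\text{as }c\to0 .
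\]
\end{theorem}

\begin{IEEEproof}
The full argument is in Appendix~A. In outline, there is an integrable $Z\ge0$, not depending on $c$, such that $X_i\ge(1-\varepsilon)D_iN_i-Z$ at all times. An upper bound on the evidence is therefore an upper bound on the number of probes. A process in $\mathcal T$ is probed only when $X_i\le L$. Any other process is probed only when $X_i\le Z$. A switching into process $i$ occurs only when $X_i\le Z$. The first inequality gives the leading term of the risk, and the other two give $O(c+s)$. A change of measure shows that no policy has a smaller leading term.
\end{IEEEproof}

The companion result \cite[Theorem~2]{Qin} asserts order optimality for $s=\Omega(-c\log c)$, a regime described there as that of comparable costs. It holds for every $M$ when $s=\Theta(-c\log c)$. It cannot hold with no upper restriction on $s$, and the exact restriction is as follows.

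\begin{theorem}[Order Optimality]
\label{thm:order}
Let $s=\Omega(-c\log c)$. Then $R(\mathrm{DBS})=O(\inf_\Gamma R(\Gamma))$ as $c\to0$ if and only if
\[
s=\begin{cases}O(-c\log c),&\text{if }M=2,\\ O(1),&\text{if }M\ge3.\end{cases}
\]
\end{theorem}

\begin{IEEEproof}
See Appendix~B. In this regime the risk of DBS has order $s$. A competing policy can avoid switching by guessing or, when $M=2$, by testing a single process.
\end{IEEEproof}

\subsection{Comparison with Earlier Proofs}
\label{sec:compare}
The upper bound in \cite{Qin} takes seven lemmas and follows the last-passage-time method of \cite{CZ}. In each stage, it bounds the time until the ranking is correct, the time until the probed process stops changing, and the time until the threshold is crossed. The first of these needs an estimate of $P_m(S_j(n)\ge S_m(n))$ at a fixed time $n$. Since processes $j$ and $m$ may both have been probed rarely by then, the estimate splits according to the sample counts and brings in a third process. Part of that work is imported from \cite[Lemma~7]{CZ}, and the lower bound on the observation cost also comes from \cite{CZ}.

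The proof below measures each process by its own number of probes, so that difficulty does not arise. It uses no stages or last passage times and treats Cases I and II together. It looks at the evidence just before a probe, so no overshoot estimate or result on the length of a sequential probability ratio test is needed. Theorem~\ref{thm:main} also needs no lower bound on the number of switchings.

Xing and Fellouris \cite[Theorem~IV.2]{XF} likewise work with each stream's own random walk. They bound the length of its sequential test using the last time that the walk lies below a line of slope $(1-\varepsilon)D_i$. That theorem concerns the total sample size when every stream is tested to completion. For DBS one must also bound, uniformly in $c$, the switchings and the probes outside $\mathcal T$. The vertical shortfall $Z$ does both, because the selection rule compares heights.

\section{Conclusion}
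\label{sec:conclusion}
The asymptotic optimality of the DBS policy follows from one maximal inequality, a count along each sample path, and a change of measure. The count also shows that a single random variable with an exponential tail dominates the number of switchings, simultaneously for all costs and all tie-breaking rules. It would be interesting to find an equally direct count for policies that probe several processes at once.

\appendix

\subsection{The Proof of Theorem 1}

\textit{1) The Lower Bound on the Bayesian Risk}

Let $I\triangleq\max\{D(g\|f),\,D(f\|g)/(M-1)\}$.

\begin{proposition}
\label{prop:lower}
For every policy $\Gamma$, every $c\in(0,1)$ and every $s\ge0$,
\[
R(\Gamma)\ge\frac cI\Big(L+\log\frac{\pi_*I}{4}\Big).
\]
\end{proposition}

\begin{IEEEproof}
We may assume that $t\triangleq E(\tau_c)$ is finite. Choose $m$ with $E_m(\tau_c)\le t$, and then $j\ne m$ minimizing $E_m(N_j)$, where counts are taken at $\tau_c$. By \eqref{eq:wald},
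\[
E_m(\Lambda)\le D(g\|f)\,E_m(N_m)+D(f\|g)\,\frac{E_m(\tau_c-N_m)}{M-1}\le It .
\]
By \eqref{eq:change} and the Cauchy--Schwarz inequality, $E_m(e^{-\Lambda/2}\mathbf 1_A)\le\sqrt{P_m(A)P_j(A)}$. We apply this to $A=\{\delta=m\}$ and to its complement. Together with Jensen's inequality, this gives
\[
e^{-It/2}\le E_m(e^{-\Lambda/2})\le\sqrt{\alpha_j}+\sqrt{\alpha_m}\le2\sqrt{P_e/\pi_*}.
\]
Hence $R(\Gamma)\ge\frac{\pi_*}{4}e^{-It}+ct$. Now use $u\ge\log u$ with $u=\frac{\pi_*I}{4c}e^{-It}$.
\end{IEEEproof}

\medskip
\textit{2) Asymptotic Optimality of the DBS Policy}

Fix the true hypothesis $H_m$ and $\varepsilon\in(0,1)$. Put $d_i\triangleq(1-\varepsilon)D_i$ and
\[
Z\triangleq\max_{i\in\mathcal M}\ \sup_{k\ge0}\ \sum_{t=1}^{k}(d_i-Y_{i,t})\ \ge0 .
\]
The variable $Z$ does not depend on $c$, $s$ or the policy. By its definition,
\begin{equation}
\label{eq:line}
X_i(n)\ge d_iN_i(n)-Z\qquad\text{for all }i\text{ and }n .
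\end{equation}

\begin{lemma}
\label{lem:Z}
$E_m(Z)<\infty$.
\end{lemma}

\begin{IEEEproof}
Let $\xi=d_i-Y_{i,1}$. For $0<\theta\le1$, convexity gives $\xi\le(e^{\theta\xi}-1)/\theta\le e^{\xi}-1$, and both bounds are integrable by \eqref{eq:Y}. By dominated convergence, $(E_m(e^{\theta\xi})-1)/\theta\to-\varepsilon D_i<0$ as $\theta\downarrow0$. So some $\theta>0$ satisfies $E_m(e^{\theta\xi})\le1$ for every $i$. Then \eqref{eq:ville} gives $P_m(Z>z)\le Me^{-\theta z}$ for all $z\ge0$.
\end{IEEEproof}

\begin{lemma}
\label{lem:dbs}
Let $K\triangleq\sum_{i\in\mathcal M}(1+2Z/d_i)$. In either case of the DBS policy, almost surely under $H_m$,
\[
\tau_c\le\frac{L}{(1-\varepsilon)I^*(M)}+K\qquad\text{and}\qquad\tau_s\le K .
\]
Moreover, $\alpha_m\le(M-1)c$.
\end{lemma}

\begin{IEEEproof}
We use the description of Sec.~\ref{sec:one}. The successive probes of process $i$ begin with $N_i=0,1,2,\dots$. So on each sample path, \eqref{eq:line} shows that for every $x\ge0$,
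\begin{equation}
\label{eq:count}
\text{at most }\ 1+\frac{x+Z}{d_i}\ \text{ probes of process $i$ begin with }X_i\le x .
\end{equation}

\emph{Observations.} A probe of $i\in\mathcal T$ begins with $X_i=V_i\le L$, since $i$ is active. When a probe of $i\notin\mathcal T$ begins, fewer than $|\mathcal T|$ processes have retired, so some $j\in\mathcal T$ is active. The selection rule gives $V_i\ge V_j$. Hence, by \eqref{eq:signs} and \eqref{eq:line},
\begin{equation}
\label{eq:outside}
X_i=-V_i\le-V_j=-X_j\le Z .
\end{equation}
Sum \eqref{eq:count} over $i$, with $x=L$ for $i\in\mathcal T$ and $x=Z$ otherwise. This gives $\tau_c\le\sum_{i\in\mathcal T}L/d_i+K$, which is the first bound by \eqref{eq:signs}. In particular, the policy stops almost surely.

\emph{Switchings.} After each probe, every active process other than the one just probed has score at most $0$. This holds after the first probe, since all scores start at $0$. If it holds after some probe, then at most one active process has a positive score. That process, if it exists, is probed next, and the other scores do not change, so the property persists.

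A switching into $i\in\mathcal T$ therefore leads to a probe that begins with $X_i=V_i\le0\le Z$. By \eqref{eq:outside}, a switching into $i\notin\mathcal T$ also leads to a probe that begins with $X_i\le Z$. Summing \eqref{eq:count} with $x=Z$ gives $\tau_s\le K$.

\emph{Errors.} A wrong decision requires some $i\notin\mathcal T$ to retire, that is, to reach $-X_i>L$. By \eqref{eq:Y} and \eqref{eq:ville}, this has probability at most $e^{-L}=c$ for each of the at most $M-1$ such processes.
\end{IEEEproof}

Insert Lemma~\ref{lem:dbs} into \eqref{eq:risk}. For all $c$ and $s$,
\begin{equation}
\label{eq:upper}
R(\mathrm{DBS})\le\frac{cL}{(1-\varepsilon)I^*(M)}+(M-1)c+(2c+s)\,C_\varepsilon ,
\end{equation}
where $C_\varepsilon\triangleq\sum_m\pi_mE_m(K)$ is finite by Lemma~\ref{lem:Z} and does not depend on $c$ or $s$.

Now let $s=o(cL)$, so that $\triangle(M)\to0$ by \eqref{eq:offset}. If $D(g\|f)\ge D(f\|g)/(M-1)$, Case I holds for every $c$. Otherwise, Case II holds for all small $c$. Either way, $I^*(M)=I$ for all small $c$. Proposition~\ref{prop:lower} and \eqref{eq:upper} then give
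\[
1-o(1)\le\frac{\inf_\Gamma R(\Gamma)}{cL/I^*(M)}\le\frac{R(\mathrm{DBS})}{cL/I^*(M)}\le\frac1{1-\varepsilon}+o(1).
\]
Since $\varepsilon\in(0,1)$ is arbitrary, Theorem~\ref{thm:main} follows. \hfill$\blacksquare$

\subsection{The Proof of Theorem 2}

\textit{1) Sufficiency}

The rate $I^*(M)$ takes at most two values, both positive, and $cL=O(s)$. So \eqref{eq:upper} with $\varepsilon=1/2$ gives $R(\mathrm{DBS})=O(s)$. It remains to show that $\inf_\Gamma R(\Gamma)=\Omega(s)$. When $s=O(cL)$, this follows from Proposition~\ref{prop:lower}. When $M\ge3$ and $s=O(1)$, it follows from
\begin{equation}
\label{eq:oneswitch}
R(\Gamma)\ge\pi_*\min\{s,1\}\qquad(M\ge3).
\end{equation}

To prove \eqref{eq:oneswitch}, condition on the randomization, so that $\Gamma$ may be taken deterministic and of finite risk. Choose distinct processes $j$ and $k$, neither of which is probed first. On $\{\tau_s=0\}$, all observations come from the first process probed, whose density is $f$ under both $H_j$ and $H_k$. Hence
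\[
P_j(\tau_s=0,\ \delta=j)=P_k(\tau_s=0,\ \delta=j)\le\alpha_k ,
\]
and so $\alpha_j+\alpha_k+P_j(\tau_s\ge1)\ge1$. Since $R(\Gamma)\ge\pi_*\big(\alpha_j+\alpha_k+sP_j(\tau_s\ge1)\big)$, we obtain \eqref{eq:oneswitch}.

\medskip
\textit{2) Necessity}

Each of the sets $\{g>f\}$ and $\{g<f\}$ has positive probability under both densities. Let $p>0$ be the least of these four probabilities. With probability at least $p$, the first observation makes the score of the probed process negative, and DBS then switches. Thus $R(\mathrm{DBS})\ge ps$, and order optimality forces $s=O(\inf_\Gamma R(\Gamma))$.

A policy that guesses after one observation has risk at most $2$. So $s=O(1)$ is necessary for every $M$.

For $M=2$, let $\rho\triangleq\int\sqrt{fg}\in(0,1)$. Probe process $1$ exactly $n=\lceil L/\log(1/\rho)\rceil$ times, and declare it anomalous if and only if $S_1(n)>0$. Markov's inequality applied to $e^{\pm S_1(n)/2}$ bounds both error probabilities by $\rho^n\le c$. This policy never switches, so its risk is $O(cL)$, and $s=O(cL)$ is necessary. \hfill$\blacksquare$

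\medskip
The last policy also shows that the switching term in the lower bound of \cite[Proposition~1]{Qin}, which equals $s\pi_*$ when $M=2$, is not valid in general. Theorem~\ref{thm:main} is unaffected.

\begin{thebibliography}{99}

\bibitem{Chernoff}
H.~Chernoff, ``Sequential design of experiments,'' \emph{The Annals of Mathematical Statistics}, vol.~30, no.~3, pp.~755--770, 1959.

\bibitem{Wald}
A.~Wald, \emph{Sequential Analysis}. New York: Wiley, 1947.

\bibitem{NJ}
M.~Naghshvar and T.~Javidi, ``Active sequential hypothesis testing,'' \emph{The Annals of Statistics}, vol.~41, no.~6, pp.~2703--2738, 2013.

\bibitem{NAV}
S.~Nitinawarat, G.~K. Atia, and V.~V. Veeravalli, ``Controlled sensing for multihypothesis testing,'' \emph{IEEE Transactions on Automatic Control}, vol.~58, no.~10, pp.~2451--2464, 2013.

\bibitem{CZ}
K.~Cohen and Q.~Zhao, ``Active hypothesis testing for anomaly detection,'' \emph{IEEE Transactions on Information Theory}, vol.~61, no.~3, pp.~1432--1450, 2015. Section numbers refer to arXiv:1403.1023.

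\bibitem{TF}
A.~Tsopelakos and G.~Fellouris, ``Ordering sampling rules for sequential anomaly identification under sampling constraints,'' arXiv:2309.14528, 2023.

\bibitem{VS}
N.~K. Vaidhiyan and R.~Sundaresan, ``Active search with a cost for switching actions,'' in \emph{Information Theory and Applications Workshop (ITA)}, 2015, pp.~17--24.

\bibitem{Chen}
D.~Chen, Q.~Huang, H.~Feng, Q.~Zhao, and B.~Hu, ``Active anomaly detection with switching cost,'' in \emph{IEEE International Conference on Acoustics, Speech and Signal Processing (ICASSP)}, 2019, pp.~5346--5350.

\bibitem{Qin}
F.~Qin, D.~Chen, H.~Feng, Q.~Zhao, T.~Yang, and B.~Hu, ``Active anomaly detection with switching cost,'' arXiv:1810.11800.

\bibitem{LC}
T.~Lambez and K.~Cohen, ``Anomaly search with multiple plays under delay and switching costs,'' arXiv:2108.03082, 2021.

\bibitem{Ville}
J.~Ville, \emph{\'Etude critique de la notion de collectif}. Paris: Gauthier-Villars, 1939.

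\bibitem{Kingman}
J.~F.~C. Kingman, ``A martingale inequality in the theory of queues,'' \emph{Proceedings of the Cambridge Philosophical Society}, vol.~60, pp.~359--361, 1964.

\bibitem{Howard}
S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon, ``Time-uniform Chernoff bounds via nonnegative supermartingales,'' \emph{Probability Surveys}, vol.~17, pp.~257--317, 2020.

\bibitem{XF}
Y.~Xing and G.~Fellouris, ``Active sequential signal detection with asynchronous decisions,'' arXiv:2604.04755, 2026.

\bibitem{LS}
T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{KCG}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier, ``On the complexity of best-arm identification in multi-armed bandit models,'' \emph{Journal of Machine Learning Research}, vol.~17, no.~1, pp.~1--42, 2016.

\bibitem{BH}
J.~Bretagnolle and C.~Huber, ``Estimation des densit\'es: risque minimax,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, vol.~47, pp.~119--137, 1979.

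\end{thebibliography}
\end{document}
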